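# Linear Targets for Graph-Based Ascent: Sampling and Maximizing Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis–Hastings walk searches for the maximum of a graph function $f$ by sampling from a density that increases with $f$. We ask how steep this density can be when $f$ is positive and $k$-smooth, that is, a combination of the first $k$ Laplacian eigenvectors. For fixed $k$, the threshold on bounded-degree expanders is linear growth. Every concave function of $f$, including $f$ itself, is sampled in $O(\log n)$ steps by a walk that makes $2k-1$ random moves before each acceptance test. For $q>1$, the worst-case query complexity of sampling from $f^q$ has exponent $1-1/q$, already for $k=2$. The walk with target $f$ reaches a global maximum in expected time $O(\|f\|_1/\|f\|_\infty+\log n)$, and no algorithm improves this by a fixed power of $n$ on all expander families. We also give instances on which this walk takes $O(n^\epsilon)$ steps, while the exponentially-weighted and graph Laplacian walks of Pydi, Jog and Loh take $\Omega(n^{1-\epsilon})$.

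## 1 Introduction

Many searches on large networks must proceed by following edges and reading a function along the way. Without structure, the maximum can hide at any of the $n$ vertices. Pydi, Jog and Loh [14] proposed $k$-smoothness as a structure that a local search might exploit. They introduced Metropolis–Hastings (MH) walks with targets proportional to $e^{\gamma f}$ and to $f^2$. On a graph of diameter $r\ge2$ and maximum degree $d$, their bounds on the expected time to reach a maximum are, respectively,

$$d^{\,r}e^{\gamma(r-1)(f_{\max}-f_{\min})}\qquad\text{and}\qquad \frac{(k\|f\|_2^2)^r}{f_{\max}^2f_{\min}^{2(r-1)}}.$$

Both are at least $n-1$, and on a bounded-degree expander an unbiased walk already hits any vertex in expected time $O(n)$.

A steeper target puts more mass on the maximum, but may be harder to sample. This paper asks: *which powers of a smooth function can a local algorithm sample?* The answer also determines how much smoothness helps in maximization, in terms of

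$$\kappa(f)=\|f\|_1/\|f\|_\infty\in[1,n].$$

For fixed $k$ and positive $k$-smooth $f$, we prove the following bounds on the number of queries. Here $\epsilon>0$ is arbitrary.

| Task | Every expander family | Some expander family, $k=2$ |
|---|---|---|
| Sample from $f^q$, $0\le q\le1$ | $O(\log n)$ | |
| Sample from $f^q$, $q>1$ | $O(n^{1-1/q}\log n)$ | $\Omega(n^{1-1/q-\epsilon})$ |
| Reach a maximum | $O(\kappa(f)+\log n)$ | $\Omega(\kappa(f)\,n^{-\epsilon})$ |

In particular, the target $f^2$ can cost nearly $\sqrt n$ queries per sample, whatever the algorithm. Our upper bounds do not depend on $f_{\min}$ or on a gap between $\lambda_k$ and $\lambda_{k+1}$, and the algorithms use no eigenvectors. Smoothness is essential: a function equal to $n+1$ at one random vertex and $1$ elsewhere has $\kappa<2$, yet maximizing it takes $\Omega(n)$ queries.

Section 2 sets up the model and reviews earlier work. Section 3 presents two algorithms, and Section 4 analyzes them on arbitrary connected graphs. Section 5 proves the lower bounds and compares the walks. Section 6 lists open questions.

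**Notation:** We write $\bar h$ for the average of a function $h$ over the vertices and $\delta_x$ for the indicator of a vertex $x$. For a positive weight $w$, let $\|h\|_w^2=\sum_xw(x)h(x)^2$. Inequalities between functions are pointwise, and $\|\cdot\|_{TV}$ is the total variation norm.

## 2 Background and Problem Setup

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and maximum degree $d$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2d$ and orthonormal eigenvectors $u_1,\dots,u_n$. Set

$$P=I-\frac{L}{2d},\qquad \theta_i=1-\frac{\lambda_i}{2d}\in[0,1],\qquad \tau=\frac{2d}{\lambda_2}\ge1.$$

The matrix $P$ is symmetric and stochastic, with $P(x,x)\ge1/2$ and

$$P^s(x,y)\ge(2d)^{-s}\quad\text{whenever }\operatorname{dist}(x,y)\le s.\tag{1}$$

An *expander family* is a family of graphs on which $d$ and $\tau$ are bounded. Implied constants may depend on these bounds and on $k$, $q$ and $\epsilon$.

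### 2.1 Local Search Algorithms

A *query* at a vertex returns its function value and its list of neighbors. Our algorithms reach new vertices only along edges. The lower bounds allow more: an algorithm may query any vertex label or jump to a uniformly random vertex, as in the model of Brautbar and Kearns [3]. Each query then also returns the coherence $\sum_{i\le k}u_i(x)^2$ used by the Laplacian walk of [14].

Besides [14], several results are close to ours. Olesker-Taylor, Sauerwald and Sylvester [12] showed that a regular expander keeps a constant spectral gap under reweighting if the ratios of adjacent weights are sufficiently close to one. Our weights may have unbounded ratios. Bravyi, Gosset and Liu [4] proved rapid mixing of MH for the *squared* amplitudes of a gapped stoquastic ground state. Their argument uses the gap above the eigenvalue in question, which smoothness does not supply.

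Hastings [9] and Jarret, Jordan and Lackey [10] used the discrepancy between $\ell_1$ and $\ell_2$ normalization to defeat particular Monte Carlo methods. That idea also underlies Section 5, where the peak must stay hidden from every algorithm even though exact eigenvector entries can be queried.

### 2.2 Metropolis–Hastings Algorithm

Given a symmetric proposal kernel $Q$ and a positive weight $w$, the MH chain proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,w(y)/w(x)\}$. Its kernel $\mathbf M$ is reversible with respect to $p=w/\|w\|_1$. Define

$$\mathcal D(g)=\sum_{x,y}Q(x,y)\min\{w(x),w(y)\}\,(g(x)-g(y))^2 .$$

We use three standard facts [1, 11]. First, the inverse spectral gap is

$$\sup_{g\text{ nonconstant}}\ \frac{2\min_c\|g-c\|_w^2}{\mathcal D(g)}.\tag{2}$$

Second, if all nontrivial eigenvalues have modulus at most $1-1/s$, then

$$\|\mathbf M^t(x,\cdot)-p\|_{TV}\le\tfrac12\,p(x)^{-1/2}e^{-t/s}.\tag{3}$$

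Third, for an irreducible aperiodic chain, the hitting time $T_v$ of a vertex $v$ satisfies

$$p(v)\,\mathbb E_xT_v=Z_{vv}-Z_{xv},\qquad Z_{xv}=\sum_{t\ge0}\big(\mathbf M^t(x,v)-p(v)\big).\tag{4}$$

We write $T_{hit}$ for the first time a walk is at a maximizer of $f$.

### 2.3 Smooth Graph Functions

**Definition 1** ([14]). A function is *$k$-smooth* if it lies in the span of $u_1,\dots,u_k$.

We take $k\ge2$. As for the Laplacian walk of [14], we assume that $f$ is positive. Adding a constant preserves smoothness, although it changes $\kappa(f)$.

Throughout, $\phi:(0,\infty)\to(0,\infty)$ is concave. Such a function is nondecreasing and satisfies

$$\phi(cs)\le c\,\phi(s)\qquad(c\ge1).\tag{5}$$

We write $p_\phi$ and $p_q$ for the probability distributions proportional to $\phi(f)$ and $f^q$.

## 3 Algorithms

### 3.1 Concavely-Weighted Walk

The first algorithm is MH with target $p_\phi$ and proposal $P^{2k-1}$. We call the case $\phi(s)=s$ the *linear walk*.

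> **Algorithm 1: Concave RW$(k,\phi)$.** Start at any vertex $x$ and repeat:
> 1. Take $2k-1$ steps of $P$ from $x$, arriving at $y$.
> 2. With probability $\min\{1,\phi(f(y))/\phi(f(x))\}$, set $x\leftarrow y$. Otherwise retrace the steps to $x$.
>
> Return the best vertex seen.

An iteration costs $O(k)$ queries. Unlike the walks of [14], this walk remembers a short path. Section 5.3 shows that proposals of length of order $k$ are necessary.

### 3.2 Reversed Heat Walk

The second algorithm inspects larger neighborhoods, a possibility raised at the end of [14]. In return, its running time is linear in $\tau$. It is the Doob transform of $P$ by the heat flow $f_t=P^tf$.

> **Algorithm 2: Reversed Heat RW$(k,T)$.** Start at any vertex and repeat the following round. For $t=T,T-1,\dots,1$, move from the current vertex $x$ to $y$ with probability $P(x,y)f_{t-1}(y)/f_t(x)$.
>
> Return the best vertex seen.

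Smoothness makes these probabilities locally computable by Prony's method, which Emmrich, Juhnke-Kubitzke and Kunis [7] developed for graph signals. The sequence $(f_t(y))_{t\ge0}$ obeys a monic linear recurrence of order $k$, and its first $2k$ terms are determined by the ball of radius $2k-1$ around $y$.

Any monic recurrence of order $k$ that fits these terms extends them correctly. Indeed, the difference between the true and extended sequences obeys a monic recurrence of order $2k$ and begins with $2k$ zeros. Thus a step costs at most $(d+1)^{2k}$ queries. This procedure assumes exact arithmetic, whereas Algorithm 1 tolerates errors (Corollary 1).

## 4 Theoretical Analysis

### 4.1 Concavely-Weighted Walk

By rescaling $f$ and the argument of $\phi$, we may assume $\bar f=1$. Put

$$F=P^{k-1}f,\qquad K=2(6\tau)^{k-1},\qquad \rho=1-\frac1{2\tau}.$$

The function $f$ may be arbitrarily close to zero at some vertices. The first lemma shows that its local average $F$ is much more regular.

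**Lemma 1** (Local control of the heat flow). *If $f$ is positive and $k$-smooth with $\bar f=1$, then:*

1. *$f\le2^{k-1}F$ and $1\le KF/4$;*
2. *$F(y)\le3^kd\,F(x)$ for adjacent $x,y$;*
3. *$P^tF\le1+K\rho^tF$ and $P^tF\le KF$ for all $t\ge0$.*

*Proof.* Since $Ph\ge h/2$ for $h\ge0$, we have $0\le P^jf\le2^{k-1-j}F$ for $0\le j\le k-1$. The case $j=0$ is the first claim.

For a polynomial $a(z)=\sum_ja_jz^j$, let $\|a\|_*=\sum_j|a_j|2^{-j}$. This norm is submultiplicative, $\|z-\theta_i\|_*\le3/2$, and

$$|a(P)f|\le2^{k-1}\|a\|_*F\qquad\text{if }\deg a\le k-1.\tag{6}$$

Take $a(z)=\prod_{i=2}^k(z-\theta_i)/(1-\theta_i)$. Then $a(P)f=1$. Since $1-\theta_i\ge1/\tau$, inequality (6) gives $1\le(3\tau)^{k-1}F\le KF/4$. This proves part 1.

Next take $a(z)=z^k-\prod_{i=1}^k(z-\theta_i)$, which has degree at most $k-1$ and norm at most $(3/2)^k$. Then $PF=P^kf=a(P)f\le3^kF/2$. Part 2 follows from $PF(x)\ge F(y)/(2d)$.

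For part 3, let $a_t$ interpolate $z^t$ at $\theta_2,\dots,\theta_k$, with multiplicities. In Newton form,

$$a_t(z)=\sum_{j=0}^{k-2}c_j\prod_{i=2}^{j+1}(z-\theta_i).$$

Here $c_j=0$ for $j>t$. For $j\le t$, the mean value theorem for divided differences and the binomial theorem give

$$0\le c_j\le\binom tj\theta_2^{\,t-j}\le(2\tau)^j\Big(\theta_2+\frac1{2\tau}\Big)^t=(2\tau)^j\rho^t.$$

Hence $\|a_t\|_*\le\frac32(3\tau)^{k-2}\rho^t$. Because $(I-P)f$ lies in the span of $u_2,\dots,u_k$, inequality (6) yields

$$|P^tf-P^{t+1}f|=|a_t(P)(I-P)f|\le\tfrac94\,2^{k-1}(3\tau)^{k-2}\rho^tF.$$

Summing from time $t$ onward gives $|P^tf-1|\le\frac34K\rho^tF$. Apply this at time $t+k-1$ to obtain $P^tF\le1+\frac34K\rho^tF$. Together with part 1, this proves both bounds. ∎

Part 3 is a Lyapunov condition, and such conditions are a known route to Poincaré inequalities [2]. To treat all concave $\phi$ at once, we use the splitting argument of real interpolation [13]. Write

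$$\Gamma g(x)=\sum_yP(x,y)(g(x)-g(y))^2.$$

**Lemma 2** (Weighted Poincaré inequality). *Let $W=\phi(F)$ and $T=2\lceil2\tau\log(40K^2)\rceil$. For every function $g$,*

$$\|g-\bar g\|_W^2\le4KT^2\sum_xW(x)\,\Gamma g(x).$$

*Proof.* Define $Ah=P^Th-\bar h$. We first show that $A$ contracts $\|\cdot\|_F$. Let $t=T/2$, so that $\rho^t\le1/(40K^2)$. Jensen's inequality and the symmetry of $P$ give, for any $h$,

$$\|P^th\|_F^2\le\sum_x(P^tF)(x)\,h(x)^2.\tag{7}$$

Let $h_1=P^th-\bar h$. By Lemma 1, (7) and $\sum_xF(x)=n$,

$$\|h_1\|_2^2\le\rho^t\|h\|_2^2\le K\rho^t\|h\|_F^2,\qquad \|h_1\|_F^2\le2K\|h\|_F^2+2n\bar h^2\le4K\|h\|_F^2 .$$

Since $Ah=P^th_1$, a second use of (7) and Lemma 1 gives

$$\|Ah\|_F^2\le\|h_1\|_2^2+K\rho^t\|h_1\|_F^2\le5K^2\rho^t\|h\|_F^2\le\tfrac18\|h\|_F^2.$$

We also have $\|Ah\|_2^2\le\rho^t\|h\|_2^2\le\frac18\|h\|_2^2$.

Now fix $c>0$ and split $h=h'+h''$, with $h'$ supported on $\{F\le c\}$ and $h''$ on $\{F>c\}$. Then

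$$\|Ah\|_{\min(F,c)}^2\le2\|Ah'\|_F^2+2c\|Ah''\|_2^2\le\tfrac14\|h\|_{\min(F,c)}^2.$$

On the finitely many values of $F$, the function $\phi$ agrees with a nonnegative combination of the functions $s\mapsto\min(s,c)$. To see this, interpolate linearly through the origin and those values, and continue with slope zero. The slopes of this interpolant are nonincreasing. It follows that $\|Ah\|_W\le\frac12\|h\|_W$.

We may assume $\bar g=0$. The triangle inequality then gives $\|g\|_W\le2\|g-P^Tg\|_W$. Moreover, $g-P^Tg=\sum_{s<T}P^s(I-P)g$ and $((I-P)g)^2\le\Gamma g$. By Cauchy–Schwarz and Jensen,

$$\|g-P^Tg\|_W^2\le T\sum_{s<T}\sum_x(P^sW)(x)\,\Gamma g(x).$$

Finally, concavity, Lemma 1 and (5) give $P^sW\le\phi(P^sF)\le\phi(KF)\le KW$. ∎

#### 4.1.1 Convergence

**Theorem 1** (Convergence of Algorithm 1). *There is an absolute constant $C$ with the following property. Let $f$ be positive and $k$-smooth, and set*

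$$t_\star=(Cd)^{2k}\tau^{k+2}.$$

*For every positive concave $\phi$, all nontrivial eigenvalues of the kernel $\mathbf M$ of Algorithm 1 have modulus at most $1-1/t_\star$. Furthermore,*

$$\|\mathbf M^t(x,\cdot)-p_\phi\|_{TV}\le\sqrt{nt_\star}\;e^{-t/(2t_\star)}\qquad\text{for all }x\in V.$$

*Proof.* We compare Dirichlet forms, in the manner of [6]. Let $w=\phi(f)$, $Q=P^{2k-1}$ and $B=(2d)^{2k-1}$. For each $x$, choose a maximizer $x^*$ of $f$ in the ball of radius $k-1$ around $x$. Then

$$f(x^*)\ge\max\{f(x),F(x)\}.$$

Given $g$, define $g^*(x)=g(x^*)$. Since $w(x)=\min\{w(x),w(x^*)\}$, inequality (1) gives

$$\|g-g^*\|_w^2\le B\,\mathcal D(g).\tag{8}$$

For adjacent $x,y$, Lemma 1(2) and (5) give $W(x)\le3^kd\min\{w(x^*),w(y^*)\}$. In $\mathcal D(g)$, expand

$$Q(a,a')=\sum_{x,y}P^{k-1}(a,x)\,P(x,y)\,P^{k-1}(y,a'),$$

and for each pair $(x,y)$ keep only the term $(a,a')=(x^*,y^*)$. By (1),

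$$\sum_xW(x)\,\Gamma g^*(x)\le3^kd\,(2d)^{2k-2}\,\mathcal D(g)=\tfrac12\,3^kB\,\mathcal D(g).\tag{9}$$

Also $w\le2^{k-1}W$ by Lemma 1(1). Let $c$ be the average of $g^*$. Combining (8), Lemma 2 and (9), we obtain

$$\|g-c\|_w^2\le2\|g-g^*\|_w^2+2^k\|g^*-c\|_W^2\le2(1+6^kKT^2)B\,\mathcal D(g).$$

By (2), the inverse gap is at most $4(1+6^kKT^2)B$. Since $T$ is at most an absolute constant times $k\tau^{3/2}$, this quantity is at most $t_\star$ for a suitable $C$. In particular $t_\star\ge\max\{B,K,4^k\}$. The holding probabilities of $\mathbf M$ are at least $2^{1-2k}$, so its smallest eigenvalue is at least $-1+1/t_\star$.

It remains to handle starting points of very small mass. Let $S=\{x:f(x)\ge1/K\}$. Jensen's inequality gives $\|w\|_1\le n\phi(1)$, so $p_\phi\ge1/(Kn)$ on $S$ by (5). Every $x^*$ belongs to $S$, and $\mathbf M(x,x^*)\ge1/B$. The probability of not entering $S$ by time $t/2$ is therefore at most

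$$(1-1/B)^{\lfloor t/2\rfloor}\le2e^{-t/(2t_\star)}.$$

Applying (3) from the entrance time bounds the total variation distance by $(2+\frac12\sqrt{Kn})e^{-t/(2t_\star)}$. Since $Kn\ge16$, the claim follows. ∎

#### 4.1.2 Results on Hitting Times

**Theorem 2** (Expected hitting time). *Under the assumptions of Theorem 1, for every starting vertex $x$,*

$$\mathbb E_xT_{hit}\le t_\star\Big(\frac1{\max_vp_\phi(v)}+3\log(nt_\star)\Big).$$

*In particular, the linear walk satisfies $\mathbb E_xT_{hit}\le t_\star\big(\kappa(f)+3\log(nt_\star)\big)$.*

*Proof.* Let $v$ maximize $f$, so that $p_\phi(v)=\max p_\phi\ge1/n$. The spectral bound gives $Z_{vv}\le t_\star$. The total variation bound gives

$$-\frac{Z_{xv}}{p_\phi(v)}\le\sum_{t\ge0}\min\big\{1,\;n^{3/2}t_\star^{1/2}e^{-t/(2t_\star)}\big\}\le1+2t_\star\log\big(n^{3/2}t_\star^{1/2}\big)+2t_\star.$$

Since $t_\star\ge16$, this is at most $3t_\star\log(nt_\star)$. Now apply (4). ∎

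If $H$ denotes this bound, then Markov's inequality and the Markov property give $\mathbb P_x(T_{hit}>j\lceil2H\rceil)\le2^{-j}$.

**Corollary 1** (Approximately smooth functions). *If $f_0\le f\le\beta f_0$ for some positive $k$-smooth $f_0$, then Theorems 1 and 2 hold for $f$, with $\beta t_\star$ in place of $t_\star$.*

*Proof.* By (5), $\phi(f_0)\le\phi(f)\le\beta\phi(f_0)$. Replacing $f_0$ by $f$ therefore increases (2) by at most a factor $\beta$. Define $x^*$ and $S$ using $f_0$. The lower bounds on $\mathbf M(x,x^*)$ and on $p_\phi$ over $S$ each lose at most a factor $\beta$. The remaining steps are unchanged. ∎

This covers the additive errors considered in [14]. If $f\ge0$ is within $\eta>0$ of a $k$-smooth function $f_{ks}$ at every vertex, run the linear walk on $f+3\eta$. The corollary applies with $f_0=f_{ks}+2\eta$ and $\beta=3$, and $\kappa(f+3\eta)\le\kappa(f)+3n\eta/f_{\max}$.

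**Corollary 2** (Sampling from powers). *Fix $k$ and an expander family. For positive $k$-smooth $f$, sampling within total variation $1/4$ of $p_q$ takes $O(\log n)$ queries if $0\le q\le1$, and $O(n^{1-1/q}\log n)$ queries if $q>1$.*

*Proof.* The first claim is Theorem 1. For $q>1$, Hölder's inequality gives

$$\frac{p_q(x)}{p_1(x)}=\frac{f(x)^{q-1}\|f\|_1}{\|f\|_q^q}\le\frac{\|f\|_1}{\|f\|_q}\le n^{1-1/q}.$$

Consider the independent MH chain that proposes from $p_1$ and accepts with probability $\min\{1,(f(y)/f(x))^{q-1}\}$. Its stationary law is $p_q$, and each row of its kernel dominates $n^{1/q-1}p_q$. After $t=\lceil3n^{1-1/q}\rceil$ iterations, it is therefore within $e^{-3}<1/8$ of $p_q$. By Theorem 1, the linear walk supplies each proposal to accuracy $1/(8t)$ in $O(\log n)$ steps, whatever its past. ∎

### 4.2 Reversed Heat Walk

**Theorem 3** (Convergence and hitting time of Algorithm 2). *From any start, the position after one round is within total variation $2ne^{-T/\tau}$ of $p_1$. For $T=\lceil\tau\log(4n)\rceil$,*

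$$\mathbb E_xT_{hit}\le2\kappa(f)\lceil\tau\log(4n)\rceil.$$

*Proof.* The transition probabilities telescope, so a round starting at $x$ ends at $y$ with probability $P^T(x,y)f(y)/f_T(x)$. Let $\eta=ne^{-T/\tau}$, which we may assume is less than one. All entries of $nP^T$ lie in $[1-\eta,1+\eta]$. The probability of ending at $y$ is thus at least

$$\frac{1-\eta}{1+\eta}\,p_1(y)\ge(1-2\eta)\,p_1(y).$$

This proves the first claim. When $\eta\le1/4$, each round ends at a maximizer with conditional probability at least $1/(2\kappa(f))$. ∎

## 5 Lower Bounds and Comparisons

For each $s$ there is a constant $D(s)$ such that, for every $m\ge s$, some simple graph $H_{m,s}$ on $m$ vertices has maximum degree at most $D(s)$ and $\lambda_2\ge s$. For large $m$ this follows from Friedman's theorem [8]: for fixed even $D\ge4$, a random $D$-regular graph has second adjacency eigenvalue at most $2\sqrt{D-1}+1$ with probability tending to one. Complete graphs cover the finitely many remaining sizes.

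Fix an odd integer $b\ge3$. Let $\mathsf T_j$ be the rooted tree with all leaves at depth $j\ge1$, in which the root has $b$ children and every other internal vertex has $2b$ children. It has $M_j=2^{j-1}b^j$ leaves and at most $M_j/b$ internal vertices. The *height* of a vertex is $j$ minus its depth.

Take any forest of such trees with $m\ge2b$ leaves in total, and identify its leaf set $V_+$ with $\mathbb Z_m$. Complete it to a graph in three steps.

1. Add the vertex set $V_-=\mathbb Z_m\times\{0,1\}$.
2. Join each $a\in V_+$ to $(a+i,0)$ and $(a+i,1)$ for $0\le i<(b-1)/2$.
3. Place $H_{m,2b}$ on $V_+$ and $H_{2m,2b}$ on $V_-$.

The degrees are bounded in terms of $b$, and $3m\le n\le4m$. Define $u=-1$ on $V_-$ and $u=b^h$ at each forest vertex of height $h$. Every leaf sees the same values, whatever the height of its tree.

**Lemma 3** (A prescribed second eigenvector). *For every such forest, $\lambda_2=b-1<\lambda_3$ and $Lu=(b-1)u$. Hence these graphs form an expander family, and $f=u+2$ is positive and $2$-smooth with $\bar f=2$.*

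*Proof.* The ratio $Lu/u$ equals $b-1$ at each type of vertex:

| Vertex | $Lu/u$ |
|---|---|
| In $V_-$ | $2\cdot(b-1)/2$ |
| Leaf | $2(b-1)+(1-b)$ |
| Internal, not a root | $2b(1-1/b)+(1-b)$ |
| Root | $b(1-1/b)$ |

Since $u$ vanishes nowhere, any function can be written as a pointwise product $g=uz$. Expanding and using the eigenvalue equation gives the ground-state identity

$$g^{\top}\big(L-(b-1)I\big)g=\sum_{\{x,y\}\in E}u(x)u(y)\,(z(x)-z(y))^2.$$

Suppose that $z$ sums to zero on each of $V_+$ and $V_-$, and let $\Sigma=\sum_{x\in V_+\cup V_-}z(x)^2$. The edges inside these two sets contribute at least $2b\Sigma$. The edges between them contribute at least $-2(b-1)\Sigma$. The forest edges have positive coefficients.

The form is therefore nonnegative. It vanishes only if $z=0$ on $V_+\cup V_-$ and $z$ is constant on every tree, which forces $z=0$. Thus it is positive definite on a subspace of codimension two, and $\lambda_3>b-1$ by the Courant–Fischer theorem. Since $0$ and $b-1$ are eigenvalues, they are $\lambda_1$ and $\lambda_2$. ∎

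In Sections 5.1 and 5.2, fix $\epsilon\in(0,1)$ and an odd $b\ge4^{1/\epsilon}$. If the forest contains $\mathsf T_J$, then $n\ge b^J$, and so

$$4^J\le n^\epsilon.\tag{10}$$

### 5.1 Arbitrary Algorithms

**Theorem 4** (Query lower bounds). *The following worst-case bounds hold for infinitely many $n$ on the instances of Lemma 3. The algorithm may be randomized, use jumps and coherence values, and know $n$ and $\lambda_2$.*

1. *Let $\alpha\in(\epsilon,1]$. On instances with $\kappa(f)=\Theta(n^\alpha)$, finding a vertex with $f\ge f_{\max}/2$ with probability at least $1/2$ requires $\Omega(\kappa(f)n^{-\epsilon})$ queries.*
2. *Let $q>1$ satisfy $1-1/q>\epsilon$. Sampling within total variation $1/4$ of $p_q$ requires $\Omega(n^{1-1/q-\epsilon})$ queries.*

*Proof.* Take $J\ge2$ and $N\ge1$. Let $G_0$ come from a forest divided into $N$ *blocks*, each consisting of $M_J/b$ stars $\mathsf T_1$. Obtain $G_i$ by replacing the stars of block $i$ with one copy of $\mathsf T_J$ on the same leaves. Its internal vertices reuse labels of the deleted star centers.

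The graphs $G_1,\dots,G_N$ share the values of $n$, $\lambda_2$ and $\|u\|_2$. Their coherence is $1/n+u(x)^2/\|u\|_2^2$. Define a reference oracle that answers according to $G_0$, using these shared constants in the coherence formula. Outside block $i$, its answers are exactly those for $G_i$.

Couple a run on $G_i$ with a run on the reference oracle, using the same internal randomness. For a jump, draw a uniform vertex of $G_0$, and let the run on $G_i$ redraw if that label is absent. The two runs agree until the reference run first touches block $i$.

A reference run with $t$ queries and one output touches at most $t+1$ blocks. Averaging over $i$, there is an instance $G_i$ on which the output lies in block $i$ with probability at most $(t+1)/N$. So an algorithm whose output lies in the special block with probability at least $1/2$ on every instance needs

$$t\ge N/2-1.\tag{11}$$

For part 1, note that $f_{\max}=b^J+2$, while $f\le b+2<f_{\max}/2$ outside the special block. Hence (11) applies. We have $\kappa(f)=2n/(b^J+2)=\Theta(2^JN)$, so $N=\Omega(\kappa(f)n^{-\epsilon})$ by (10). To obtain $\kappa(f)=\Theta(n^\alpha)$ with $\alpha<1$, let $J\to\infty$ and take $N=\lceil2^{-J}b^{J\alpha/(1-\alpha)}\rceil$. For $\alpha=1$, take $J=2$ and $N\to\infty$.

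For part 2, let $J\to\infty$ and take

$$N=\Big\lfloor\frac{b^{Jq}}{12M_J(b+2)^q}\Big\rfloor.$$

The sum of $f^q$ outside the special block is at most $4NM_J(b+2)^q\le b^{Jq}/3$. The root of $\mathsf T_J$ alone contributes at least $b^{Jq}$. The special block therefore has $p_q$-mass at least $3/4$, and (11) applies. Finally, $n=\Theta(b^{Jq})$ and $N=\Theta(2^{-J}b^{J(q-1)})=\Omega(n^{1-1/q-\epsilon})$. ∎

### 5.2 Comparison of the Walks

The walks of [14] can be slow even when $\kappa(f)$ is small. Two peaks are enough to show this.

**Theorem 5** (Separation of hitting times). *On the instances built from the forest $\mathsf T_J\cup\mathsf T_{J-1}$, the linear walk has $\max_x\mathbb E_xT_{hit}=O(n^\epsilon)$. The vanilla walk, the graph Laplacian walk and the exponentially-weighted walk all have $\max_x\mathbb E_xT_{hit}=\Omega(n^{1-\epsilon})$, uniformly in $\gamma\ge0$.*

*Proof.* Here $n=\Theta((2b)^J)$ and $\kappa(f)=\Theta(2^J)$, so the first claim follows from Theorem 2 and (10). The unique maximizer is the root $v$ of $\mathsf T_J$.

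Consider any chain that moves along edges and has stationary law $p$. Let $S$ be a set avoiding $v$, and let $\partial S$ be its outer vertex boundary. Started from $p$ conditioned on $S$, the chain is in $\partial S$ at any given time with probability at most $p(\partial S)/p(S)$. It cannot reach $v$ without visiting $\partial S$. Summing the resulting tail bounds gives

$$\max_x\mathbb E_xT_{hit}\ge\sum_{t\ge0}\Big(1-t\,\frac{p(\partial S)}{p(S)}\Big)_+\ge\frac{p(S)}{2p(\partial S)}.\tag{12}$$

We choose $S$ for each walk so that the ratio $p(S)/p(\partial S)$ is large.

*Vanilla walk.* Here $p$ is proportional to degree. For $S=V\setminus\{v\}$, the ratio is at least $(n-1)/b$.

*Laplacian walk.* Here $p\propto f^2$. Let $S$ consist of the internal vertices of $\mathsf T_{J-1}$. Its boundary is the leaf set of that tree, on which $f=3$. The ratio is at least $b^{2J-2}/(9M_{J-1})=\Omega(4^{-J}n)$.

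*Exponential walk with $\gamma b^{J-2}\ge\log n$.* Here $p\propto e^{\gamma u}$. Let $S$ contain only the root of $\mathsf T_{J-1}$. The ratio is $e^{\gamma(b-1)b^{J-2}}/b\ge n/b$.

*Exponential walk with $\gamma b^{J-2}<\log n$.* Let $h=J-2-\lceil\log_b\log n\rceil$, which is positive for large $J$ and satisfies $\gamma b^h\le1$. Let $S$ omit exactly the vertices of $\mathsf T_J$ of height at least $h$. Then $\partial S$ has at most $(2b)^{J-h}=O(\log^2n)$ vertices, each of weight at most $e$. The set $V_+\subset S$ has weight at least $n/4$. The ratio is $\Omega(n/\log^2n)$.

In each case, (10) and (12) give the claim. ∎

### 5.3 Dependence on the Parameters

**Proposition 1** (Exponential dependence on $k$). *There is an expander family containing, for each $k\ge3$, a graph with $25^{k-1}<n<25^k$ and a positive $k$-smooth function with $\kappa(f)<2$, on which the linear walk has $\max_x\mathbb E_xT_{hit}\ge(n-1)/2$.*

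*Proof.* Take the complete $25$-ary tree of depth $k-1$ with root $v$. Place a complete graph on level $1$ and a copy of $H_{25^j,40}$ on each level $j\ge2$.

The functions that are constant on levels form a $k$-dimensional invariant subspace of $L$. In the basis of normalized level indicators, $L$ is tridiagonal with diagonal $(25,26,\dots,26,1)$ and off-diagonal entries $-5$. By Gershgorin's theorem, its eigenvalues are at most $36$. After deleting the last row and column they are at least $16$, so by interlacing the second eigenvalue of the full tridiagonal matrix is at least $16$.

Now let $g$ be orthogonal to this subspace, and write $g_j$ for its restriction to level $j$. Then $g(v)=0$. Using $(s-t)^2\ge s^2/2-t^2$ on the edges between levels $1$ and $2$, we get

$$g^\top Lg\ge\big(1+25+\tfrac{25}2\big)\|g_1\|_2^2+39\sum_{j\ge2}\|g_j\|_2^2\ge38\|g\|_2^2.$$

Hence $\lambda_2\ge16$, and the $k$-smooth functions are exactly those constant on levels.

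Take $f=1+n\delta_v$. The linear walk leaves $v$ with probability at most $1/(n+1)$. Start it from $p_1$ conditioned on $V\setminus\{v\}$. By reversibility, it enters $v$ at any given iteration with probability at most $1/(n-1)$. Sum the tail bounds as in (12). ∎

Paths explain two other features of Theorem 1. On the path $1,\dots,n$, the $k$-smooth functions are the polynomials of degree less than $k$ in $c_x=\cos(\pi(x-\frac12)/n)$. Fix an odd $k\ge3$, take $n>k$, and use the target $p_1$.

*Proposal length.* The function $f(x)=\eta+\prod_{j=2}^k(c_x-c_j)$ equals $\eta$ on $\{2,\dots,k\}$ and has a positive limit elsewhere as $\eta\downarrow0$. With fewer than $k$ steps per proposal, the walk leaves vertex $1$ with probability tending to zero. Its spectral gap then has no lower bound independent of $f$.

*Power of $\tau$.* For even $n$ and $f(x)=c_x^{k-1}$, each half of the path has mass $1/2$. The stationary flow of Algorithm 1 between the halves is $O(n^{-k})$. Since $\tau=\Theta(n^2)$, its inverse gap is $\Omega(\tau^{k/2})$. Algorithm 2 avoids this loss.

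## 6 Discussion

For fixed $k$, a positive smooth function and all its concave transforms can be sampled in logarithmic time on every expander family. No power above one has this property. For maximization, the gain over blind search is the factor $n/\kappa(f)=f_{\max}/\bar f$. When the maximum is comparable to the mean, Theorem 4 shows that smoothness gives no polynomial gain in the worst case.

The degrees in our lower bounds grow as $\epsilon\to0$ or $q\downarrow1$. The threshold $q=1$ therefore concerns all expander families together. We have not determined the critical exponent for prescribed values of $d$, $\tau$ and $k$.

Proposition 1 concerns only the linear walk. In its example the coherence reveals the level of each vertex, so an algorithm that reads coherence values reaches the root quickly. It remains open whether these values always permit maximization on expanders with $\operatorname{poly}(k,\log n)\,\kappa(f)$ queries.

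Finally, our bounds are weak when $\tau$ is large, and on the two-dimensional grid they do not improve on an unbiased walk. For polynomial-like targets on grids, the geometric methods surveyed in [5] may give better estimates.
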